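# Statistical and Computational Limits of Learning-Based MPC with Partially-Unknown Cost Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite-horizon MPC oracle is a natural benchmark for learning-based control because it can be computed. We determine how well a learner can match it. We consider constrained, time-varying nonlinear systems with noise-free transitions and noisy rewards, where the dynamics and the expected reward are Lipschitz and affine in an unknown parameter. The horizon $N$ is fixed, feasible plans can be executed safely, and the oracle is stable and satisfies second-order growth. No identifiability or excitation is assumed. We show that the minimax regret over $T$ steps has order $\sqrt T$, up to logarithms. For polynomial-time policies that have an MPC solver and whose regret is polynomial in the dimension, the best exponent of $T$ is instead $4/5$ when $N\ge1$. It is $3/4$ when $N=0$, and $2/3$ under an additional observability condition. These three lower bounds hold for time-invariant systems unless $\mathrm{NP}=\mathrm{RP}$, for convex quadratic MPC if learning parity with noise is hard, and unconditionally for black-box costs.

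## 1. Introduction

Optimal control of nonlinear systems is intractable in general. Dogan, Shen and Aswani [1] therefore proposed to evaluate learning-based model predictive control (LBMPC) [2] against an oracle that runs the same $N$-step MPC with the true parameters. For computational reasons, they also preferred $\epsilon$-greedy exploration to optimism and posterior sampling. This leaves a basic question. The oracle is tractable, but is it tractable to learn to perform as well as the oracle?

We answer this question for systems with noise-free transitions that are Lipschitz and affine in the unknown parameter. We assume that feasible plans are safe to execute, and that the oracle is stable and satisfies second-order growth (Sect. 3). The optimal exponents of $T$ in the regret are as follows.

| Setting | All policies | Efficient policies |
|---|---|---|
| $N\ge 1$ | $1/2$ | $4/5$ |
| $N=0$ | $1/2$ | $3/4$ |
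| Any $N$, with observability (Assumption 5) | $1/2$ | $2/3$ |

Each entry is attained up to logarithmic factors, with constants that are polynomial in the dimension for fixed $N$. The lower bound $1/2$ is unconditional. The lower bounds for efficient policies let the dimension grow, and they need either a standard complexity assumption or black-box access to the cost. They hold even when the dynamics are linear and known and the oracle solves one strongly convex quadratic program (QP) per step.

### 1.1. Competing with a Finite-Horizon Oracle

A finite-horizon oracle is not optimal, so an error of size $\Delta$ in its input can cost order $\Delta$ per step. The same error changes the value of its $N$-step plan only by order $\Delta^2$, and detecting this change can take $\Delta^{-4}$ noisy observations.

When $N\ge1$, those observations may be available only in the tail of the plan. A receding-horizon controller plans this tail at every step but may never execute it, and executing it can have a constant cost. Balancing $\Delta^{-4}$ against $\Delta T$ gives $T^{4/5}$.

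A learner with unlimited computation need not imitate the oracle. It can simulate the closed loop of every plausible parameter and follow the most promising one, which gives $\sqrt T$. Our lower bounds show that efficient policies cannot replace this search.

### 1.2. Exploration and Computation in Earlier Work

The $O(\sqrt T\log^3T)$ bound in [1] assumes that the parameter error is at most proportional to a Kullback–Leibler (KL) divergence along the applied inputs. Our hard instances violate that condition, so the results do not conflict. For Gaussian rewards with means Lipschitz in the parameter, the divergence is at most quadratic in the error. The condition then fails near every non-isolated parameter.

Other bounds for nonlinear systems use an optimistic optimal-control oracle in episodic problems [3], average over a prior [4], or require matched uncertainty [5] or persistent excitation [6]. With known costs, learning MPC schemes attain $T^{2/3}$ for linear systems after an identification phase [7] and $T^{3/4}$ for nonlinear systems [8]. For known systems, one can compete with a finite class of controllers at rate $\sqrt T$ [9, 10].

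On the negative side, easy planning does not imply easy learning in bandit problems [11, 12]. Lower bounds against a greedy benchmark are known for submodular bandits [13]. To our knowledge, these works give neither a frequentist $\sqrt T$ bound against an MPC oracle without identifiability nor the exponents above.

We use several existing ideas. The choice between exploring and exploiting in Algorithm 1 follows $E^3$ [14], and the coordinatewise treatment of confidence ellipsoids comes from [15]. Algorithm 2 uses perturbed leaders [16] with restarts [17], which [18] combined with optimism for linear control. Our cryptographic reduction uses the correlation between rectifiers and parities, as in [19].

### 1.3. Outline

Sects. 2–4 give notation, the model and the regret notion. Sect. 5 treats estimation. Sect. 6 presents the policies and their regret analysis, and Sect. 7 proves the lower bounds.

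## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. We write $|M|_\infty$ for the largest absolute entry of $M$, and set $\|v\|_V^2=v^\top Vv$ and $s_+=\max\{s,0\}$.

The horizon $N$ is fixed. The letter $C$ denotes quantities bounded by a polynomial in the dimensions $n,p,q$ and the constant $L$ introduced below. The polynomial may depend on $N$. The notation $\tilde O$ hides $C$ and powers of $\log(T/\delta)$.

In *learning parity with noise* (LPN) [20], a secret $s\in\{0,1\}^d$ is drawn uniformly. A sample is $(z,y)$, where $z\in\{0,1\}^d$ is uniform and $y$ is $(-1)^{s^\top z}$ with its sign flipped with a fixed probability $\tau\in(0,1/2)$. LPN is *hard* if no polynomial-time algorithm distinguishes polynomially many samples from samples with independent uniform labels, with inverse-polynomial advantage.

## 3. Problem Formulation

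Let $\mathcal X\subset\mathbb R^n$ and $\mathcal U\subset\mathbb R^q$ be compact, and let $\Theta\subset\mathbb R^p$ be compact and convex. For $t=0,\dots,T-1$, the controller observes $x_t\in\mathcal X$, applies $u_t\in\mathcal U$, and observes
$$r_t=h_t(x_t,u_t,\theta_0)+\xi_t,\qquad x_{t+1}=f_t(x_t,u_t,\theta_0).$$
The parameter $\theta_0\in\Theta$ is unknown. Costs are negative rewards.

The dependence on $t$ models signals such as prices and weather. The sequence of models is arbitrary but fixed in advance. At time $t$ the controller knows the functions $f_s,h_s$ for $s\le t+N$.

### 3.1. Learning-Based MPC Formulation

At time $t$ the controller is also given, for every $x\in\mathcal X$, a nonempty compact set $\mathcal P_t(x)\subseteq\mathcal U^{N+1}$ of feasible plans. As in LBMPC, this set does not depend on the parameter estimate. For a plan $U=(u^0,\dots,u^N)$, define
$$\tilde x^0=x,\qquad \tilde x^{k+1}=f_{t+k}(\tilde x^k,u^k,\theta),\qquad J_t(x,U,\theta)=\sum_{k=0}^Nh_{t+k}(\tilde x^k,u^k,\theta).$$

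We require plans to be *safe*: $\tilde x^1,\dots,\tilde x^{N+1}\in\mathcal X$ for all $x\in\mathcal X$, $U\in\mathcal P_t(x)$ and $\theta\in\Theta$. This is stronger than the variant in [1], which protects only the first step. Our policies apply only initial segments of feasible plans, so they always satisfy the constraints.

Let $\Lambda_t(x,\theta)$ be the first input of a maximizer of $J_t(x,\cdot,\theta)$ over $\mathcal P_t(x)$, with ties broken by a fixed rule. The closed-loop dynamics and reward of model $\theta$ are
$$F_t(x,\theta)=f_t(x,\Lambda_t(x,\theta),\theta),\qquad H_t(x,\theta)=h_t(x,\Lambda_t(x,\theta),\theta).$$

### 3.2. Technical Assumptions

We collect all problem constants into one known number $L\ge2$ and set $\alpha=1-1/L$.

**Assumption 1.** The stacked vector $(h_t,f_t)(x,u,\theta)$ equals its known value at $\theta=0$ plus $\Phi_t(x,u)\theta$, where $\Phi_t(x,u)\in\mathbb R^{(n+1)\times p}$ is known. The noise $\xi_t$ is 1-sub-Gaussian conditionally on the past and on $u_t$.

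**Assumption 2.** All points of $\mathcal X,\mathcal U,\Theta$ have norm at most $L$. On $\mathcal X\times\mathcal U$ and for all $\theta\in\Theta$, we have $|h_t|\le L$ and $\|\Phi_t\|\le L$, and $f_t,h_t,\Phi_t$ are $L$-Lipschitz in $x$ and in $u$.

The next two assumptions concern only the true parameter.

**Assumption 3 (second-order growth).** For all $t$ and $x$, a maximizer $U^*$ of $J_t(x,\cdot,\theta_0)$ satisfies
$$\|U-U^*\|^2\le L\,[J_t(x,U^*,\theta_0)-J_t(x,U,\theta_0)]\qquad\text{for all }U\in\mathcal P_t(x).$$

**Assumption 4 (stability).** There are points $\bar x_t\in\mathcal X$ such that, for all $t$ and $x\in\mathcal X$,
$$\|F_t(x,\theta_0)-\bar x_{t+1}\|\le\alpha\|x-\bar x_t\|,\qquad |H_t(x,\theta_0)-H_t(\bar x_t,\theta_0)|\le L\|x-\bar x_t\|.$$

The controller does not know $\bar x_t$. Taking $\bar x_t$ to be an equilibrium gives the type of stability used in [1].

The last assumption is optional. Let
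$$D_t(x,\theta)=\max_{U\in\mathcal P_t(x)}|J_t(x,U,\theta)-J_t(x,U,\theta_0)|.$$

**Assumption 5 (observability).** For all $t$, $x$ and $\theta\in\Theta$, we have $\|\Lambda_t(x,\theta)-\Lambda_t(x,\theta_0)\|\le L\,D_t(x,\theta)$.

This says that a change of input is visible, to first order, in the value of some feasible plan. It does not require $\theta_0$ to be identifiable.

### 3.3. Efficient Policies

An *MPC call* returns a maximizer over $U\in\mathcal P_t(x)$ of
$$\lambda J_t(x,U,\theta)+\langle Y,\Phi_{t+k}(\tilde x^k,u^k)\rangle,$$
for given $\theta\in\Theta$, $\lambda\in\{0,1\}$, stage $k$ and matrix $Y$.

A policy is *efficient* if its running time is polynomial in $T$, $L$ and the size of the model. An MPC call, a model evaluation and a projection onto $\Theta$ each count as one step. Upper bounds are stated in exact arithmetic. In the computational lower bounds, a policy is a randomized Turing machine that reads polynomially many bits of each reward.

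## 4. The N-Step Dynamic Regret

The oracle follows $x^O_{t+1}=F_t(x^O_t,\theta_0)$ from $x_0^O=x_0$. As in [1], the regret compares the two closed loops:
$$R_{N,T}=\sum_{t=0}^{T-1}\big[H_t(x^O_t,\theta_0)-h_t(x_t,u_t,\theta_0)\big].$$
It can be negative. Since $|R_{N,T}|\le 2LT$, our high-probability bounds give bounds in expectation when $\delta=1/T$.

**Lemma 1.** *Under Assumptions 2 and 4,*
$$\sum_tH_t(x_t^O,\theta_0)\le\sum_tH_t(\bar x_t,\theta_0)+2L^3.\tag{1}$$
*Moreover, $R_{N,T}\le C(1+\sum_te_t)$, where $e_t=\|u_t-\Lambda_t(x_t,\theta_0)\|$.*

*Proof.* We have $\|x^O_t-\bar x_t\|\le2L\alpha^t$, which gives (1). For the learner,
$$\|x_{t+1}-\bar x_{t+1}\|\le\alpha\|x_t-\bar x_t\|+Le_t.$$
Hence $\sum_t\|x_t-\bar x_t\|\le L(2L+L\sum_te_t)$. Finally,
$$h_t(x_t,u_t,\theta_0)\ge H_t(\bar x_t,\theta_0)-L\|x_t-\bar x_t\|-Le_t.$$
Summing and using (1) proves the claim. ∎

## 5. Parameter Estimation

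Let $V_t=I+\sum_{s<t}\Phi_s(x_s,u_s)^\top\Phi_s(x_s,u_s)$. Compute the ridge regression estimate of $\theta_0$ from past rewards and transitions, with regularization 1. Let $\hat\theta_t$ be its projection onto $\Theta$ in the norm $\|\cdot\|_{V_t}$. Set
$$\Gamma=p\log(1+TL^2),\qquad\beta=L+\sqrt{\Gamma+2\log(1/\delta)},\qquad w_t=\|\Phi_t(x_t,u_t)V_t^{-1/2}\|.$$

**Lemma 2.** *Under Assumptions 1 and 2, $\log\det V_T\le\Gamma$ and $\sum_tw_t^2\le(1+L^2)\Gamma$. The event $\mathcal E=\{\|\hat\theta_t-\theta_0\|_{V_t}\le\beta\text{ for all }t\le T\}$ has probability at least $1-\delta$.*

*Proof.* The eigenvalues of $V_T$ are at most $1+TL^2$. For $V\succ0$,
$$\det(V+\Phi^\top\Phi)\ge\det V\cdot\big(1+\|\Phi V^{-1/2}\|^2\big).\tag{2}$$
Thus $\sum_t\log(1+w_t^2)\le\Gamma$. Since $w_t\le L$, we also have $w_t^2\le(1+L^2)\log(1+w_t^2)$.

Now treat each row of $\Phi_s$ as one scalar observation. By [21, Theorem 2], with probability at least $1-\delta$, the ridge error in $\|\cdot\|_{V_t}$ is at most $\|\theta_0\|+\sqrt{\log\det V_t+2\log(1/\delta)}$ for all $t$. Projection onto $\Theta$ does not increase this error. ∎

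**Lemma 3.** *Let $U\in\mathcal P_t(x)$ and $\theta,\theta'\in\Theta$. Let $\tilde x^k$ be the states predicted under $\theta$, and let $\nu=\max_k\|\Phi_{t+k}(\tilde x^k,u^k)(\theta-\theta')\|$. Under Assumptions 1 and 2, the states predicted under $\theta$ and $\theta'$ differ by at most $C\nu$, and $|J_t(x,U,\theta)-J_t(x,U,\theta')|\le C\nu$.*

*Proof.* At each stage, first change the parameter at the point $(\tilde x^k,u^k)$, and then change the state. If the states differ by $\eta$ at stage $k$, then the stage rewards and the next states each differ by at most $\nu+L\eta$. Induct from $\eta=0$. ∎

## 6. Proposed Approach

We first bound the error of certainty-equivalent MPC. We then give an efficient policy, followed by an inefficient policy with $\sqrt T$ regret.

### 6.1. Stability of the Exploitation Step

**Lemma 4.** *Under Assumption 3, $\|\Lambda_t(x,\theta)-\Lambda_t(x,\theta_0)\|\le\sqrt{2LD_t(x,\theta)}$.*

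*Proof.* Let $P=J_t(x,\cdot,\theta)-J_t(x,\cdot,\theta_0)$, and let $U$ maximize $J_t(x,\cdot,\theta)$. Then
$$\|U-U^*\|^2\le L[J_t(x,U^*,\theta_0)-J_t(x,U,\theta_0)]\le L[P(U)-P(U^*)].\tag{3}$$
The right side is at most $2LD_t(x,\theta)$. ∎

We now give a common situation in which the square root can be removed.

**Proposition 1.** *Suppose Assumption 3 holds, each $\mathcal P_t(x)$ is convex and contains a ball of radius $\rho_0$, and each $J_t(x,\cdot,\theta)$ is a polynomial of degree at most $k_0$. Then Assumption 5 holds with constant $2Lk_0^2/\rho_0$.*

*Proof.* Wilhelmsen's inequality [22] states that a polynomial of degree $k_0$ on a convex body of minimal width $w$ satisfies $\max\|\nabla P\|\le4k_0^2w^{-1}\max|P|$. Here $w\ge2\rho_0$. The right side of (3) is therefore at most $(2Lk_0^2/\rho_0)D_t(x,\theta)\|U-U^*\|$. ∎

### 6.2. Regret Analysis of an Efficient Policy

Define the *width* of a plan by
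$$W_t(U)=\max_{0\le k\le N}\big|\Phi_{t+k}(\tilde x^k,u^k)V_t^{-1/2}\big|_\infty,$$
where the states are predicted from $x_t$ under $\hat\theta_t$. A widest plan can be found with $2(N+1)(n+1)p$ MPC calls, one for each stage, entry and sign.

**Algorithm 1 (exploration by whole plans).** Fix $\epsilon\in(0,1]$. At each time $t$ at which no plan is being executed:

1. Compute $\hat\theta_t$ and a widest plan $U\in\mathcal P_t(x_t)$.
2. If $W_t(U)>\epsilon$, *explore*: apply all $N+1$ inputs of $U$ without replanning.
3. Otherwise *exploit*: apply $\Lambda_t(x_t,\hat\theta_t)$.

When $N=0$, one can explore and exploit at the same time. Let $\phi_t$ be the first row of $\Phi_t$. The optimistic rule of [15] needs $2p$ MPC calls and chooses
$$u_t\in\arg\max_{u\in\mathcal P_t(x_t)}\ h_t(x_t,u,\hat\theta_t)+\beta\sqrt p\,\big|\phi_t(x_t,u)V_t^{-1/2}\big|_\infty.\tag{4}$$

**Theorem 1.** *Under Assumptions 1–4, each of the following holds with probability at least $1-\delta$.*

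*(a) Algorithm 1 with $\epsilon=T^{-2/5}$ has $R_{N,T}\le\tilde O(T^{4/5})$.*

*(b) If Assumption 5 also holds, Algorithm 1 with $\epsilon=T^{-1/3}$ has $R_{N,T}\le\tilde O(T^{2/3})$.*

*(c) If $N=0$, rule (4) has $R_{0,T}\le\tilde O(T^{3/4})$.*

*Proof.* We work on $\mathcal E$ and bound $\sum_te_t$, which suffices by Lemma 1.

At an exploitation step, every feasible plan has width at most $\epsilon$. Lemma 3 with $(\theta,\theta')=(\hat\theta_t,\theta_0)$ gives $D_t(x_t,\hat\theta_t)\le C\beta\epsilon$. Thus $e_t\le C\sqrt{\beta\epsilon}$ by Lemma 4. Under Assumption 5, $e_t\le C\beta\epsilon$.

Next consider a completed exploration that starts at time $t$. Its realized width is
$$w=\max_k\|\Phi_{t+k}(x_{t+k},u_{t+k})V_t^{-1/2}\|.$$
By Lemma 3 with $(\theta,\theta')=(\theta_0,\hat\theta_t)$, the predicted and realized states differ by at most $C\beta w$. Since $\Phi_{t+k}$ is Lipschitz and $V_t\succeq I$, we obtain $\epsilon<W_t(U)\le C\beta w$.

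By (2), this exploration multiplies the determinant of $V_t$ by at least $1+\epsilon^2/(C\beta)^2$. Hence there are at most $1+C\beta^2\Gamma/\epsilon^2$ explorations. Each lasts at most $N+1$ steps, and $e_t\le2L$ at each of them.

It follows that $\sum_te_t\le\tilde O(\epsilon^{-2}+T\sqrt\epsilon)$. Under Assumption 5, $\sum_te_t\le\tilde O(\epsilon^{-2}+T\epsilon)$. This proves (a) and (b).

For (c), the bonus in (4) is at least $|\phi_t(x_t,u)(\hat\theta_t-\theta_0)|$ for every $u$. The true one-step suboptimality of $u_t$ is therefore at most twice its bonus, which is at most $2\beta\sqrt p\,w_t$. Assumption 3 gives $e_t\le C\sqrt{\beta w_t}$. Hölder's inequality and Lemma 2 give
$$\sum_t\sqrt{w_t}\le T^{3/4}\Big(\sum_tw_t^2\Big)^{1/4}=\tilde O(T^{3/4}).\qquad∎$$

**Remark 1.** For polynomial models, the calls in step 1 can be replaced by sampling. Suppose $\mathcal P_t(x)$ is convex and the predicted features are polynomials in $U$ of fixed degree $k_0$. Let $D=q(N+1)$. For such a polynomial $P$, a convex body $K$ of dimension at most $D$, and a measurable $E\subseteq K$, the Brudnyi–Ganzburg inequality [23] gives
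$$\sup_K|P|\le(4D|K|/|E|)^{k_0}\sup_E|P|.$$
So a uniform random plan has at least $(8D)^{-k_0}$ times the maximal width with probability at least $1/2$. Use the widest of $\lceil\log_2(T/\delta)\rceil$ random plans. This adds $\delta$ to the failure probability and changes only $C$ in (a) and (b). With known linear dynamics, polytopic constraints and concave quadratic rewards, the policy then needs only convex programs and sampling from polytopes.

### 6.3. Regret Analysis without Computational Limits

Let $\rho=1/(C_0T^2)$, where $C_0$ is a sufficiently large constant of type $C$. Choose $K\le(3L/\rho)^{n+p}$ *candidates* $(\theta^i,z_0^i)\in\Theta\times\mathcal X$ so that every point of $\Theta\times\mathcal X$ is within $\rho$ of some candidate in each component.

Each candidate has a simulated trajectory and a simulated reward, both computed in its own model:
$$z^i_{t+1}=F_t(z^i_t,\theta^i),\qquad g^i_t=H_t(z^i_t,\theta^i).$$
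Candidate $i$ *passes* at time $t$ if, for every $x\in\mathcal X$,
$$\|F_t(x,\theta^i)-z^i_{t+1}\|\le\alpha\|x-z^i_t\|+\tfrac1T,\qquad H_t(x,\theta^i)\ge g^i_t-L\|x-z^i_t\|-\tfrac1T.\tag{5}$$
These quantities are known before $u_t$ is chosen. They do not depend on the learner's inputs or on the noise.

**Lemma 5.** *Under Assumptions 1–4, some candidate $*$ passes at all times and satisfies $\|\theta^*-\theta_0\|_{V_t}\le1$ and $g^*_t\ge H_t(\bar x_t,\theta_0)-1/T$ for all $t$.*

*Proof.* Take a candidate within $\rho$ of $(\theta_0,\bar x_0)$. The first inequality holds because $V_t\preceq(1+TL^2)I$.

Lemma 3 gives $D_t(x,\theta^*)\le C\rho$. By Lemma 4, replacing $\theta_0$ by $\theta^*$ changes $F_t$ and $H_t$ by at most $\zeta=C\sqrt\rho$, uniformly in $x$. Assumption 4 and induction give
$$\|z_t^*-\bar x_t\|\le\zeta':=\rho+L\zeta.$$
Consequently $|g^*_t-H_t(\bar x_t,\theta_0)|\le\zeta+L\zeta'$. Applying Assumption 4 again,
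$$\|F_t(x,\theta^*)-z^*_{t+1}\|\le\alpha\|x-z^*_t\|+\zeta+2\zeta',$$
$$H_t(x,\theta^*)\ge g_t^*-L\|x-z^*_t\|-2\zeta-2L\zeta'.$$
For large $C_0$ we have $2\zeta+2L\zeta'\le1/T$. ∎

Set $\ell^i_t=(L-g^i_t)/(2L)\in[0,1]$ and $S_0=2(\log K+\sqrt T)$.

**Algorithm 2 (following the best simulated closed loop).** Time is divided into runs. A run that starts at time $t_0$ proceeds as follows.

1. Set $\mu^i_{t_0-1}=1$ if $\|\theta^i-\hat\theta_{t_0}\|_{V_{t_0}}\le\beta+1$, and $\mu^i_{t_0-1}=0$ otherwise. Draw independent unit exponential variables $E_i$.
2. At time $t$, set $\mu^i_t=\mu^i_{t-1}e^{-\ell^i_t/\sqrt T}$ if $i$ passes, and $\mu^i_t=0$ otherwise.
3. Choose the *leader* $i_t\in\arg\max_i\mu^i_t/E_i$ and apply $u_t=\Lambda_t(x_t,\theta^{i_t})$.
4. End the run if $\det V_{t+1}>2\det V_{t_0}$, or if the leader has changed at least $S_0$ times during the run.

**Theorem 2.** *Under Assumptions 1–4, Algorithm 2 has $R_{N,T}\le\tilde O(\sqrt T)$ with probability at least $1-3\delta$.*

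*Proof.* Call a run *valid* if $\mu^*_{t_0-1}=1$. Validity is determined at the start of the run. On $\mathcal E$, every run is valid by Lemma 5.

*Step 1: The leader rarely changes.* Condition on the history before a valid run, and continue its weights and leaders to time $T-1$, ignoring step 4. The weights are then deterministic and nonincreasing. Write $\mu_t=\sum_i\mu^i_t$.

If $\mu^i_t/E_i>\mu^j_{t-1}/E_j$ for all $j\ne i$, then $i_{t-1}=i_t=i$. This event has probability
$$\frac{\mu^i_t}{\mu^i_t+\sum_{j\ne i}\mu^j_{t-1}}\ge\frac{\mu^i_t}{\mu_{t-1}}.$$
Summing over $i$, a change at time $t$ has probability at most $1-\mu_t/\mu_{t-1}\le\log(\mu_{t-1}/\mu_t)$.

We have $\mu_{t_0}\le K$ and $\mu_{T-1}\ge\mu^*_{T-1}\ge e^{-\sqrt T}$. The expected number of changes is thus at most $S_0/2$. By Markov's inequality, the continued run makes $S_0$ or more changes with conditional probability at most $1/2$.

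Let $X_j$ indicate that run $j$ exists, is valid, and makes at least $S_0$ changes when continued. Let $M=\lceil8\Gamma+8\log(1/\delta)\rceil$. At most $2\Gamma$ runs end because the determinant doubles. On $\mathcal E$, having more than $M$ runs therefore forces $\sum_{j\le M}X_j\ge3M/4$. By the Azuma–Hoeffding inequality, this has probability at most $e^{-M/8}\le\delta$.

Outside these failure events, there are at most $M$ runs. The total number $S$ of leader changes, including those between runs, is at most $M(S_0+2)=\tilde O(\sqrt T)$.

*Step 2: The leaders have high simulated reward.* In a valid run, let $Q_t=\max_i\mu^i_t/E_i$. The leader has positive weight, so it passes at time $t$, and
$$Q_t\le Q_{t-1}e^{-\ell^{i_t}_t/\sqrt T}.$$
We also have $Q_t\ge\mu^*_t/E_*$ and $Q_{t_0-1}\le1/\min_iE_i$. Whenever the run ends, it follows that
$$\sum_{t\in\text{run}}(\ell^{i_t}_t-\ell^*_t)\le\sqrt T\log\frac{E_*}{\min_iE_i}.$$

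For $i\ne *$ and $a\ge1$, we have $P(E_*>aE_i)=1/(1+a)$. With probability at least $1-\delta$, the last ratio is therefore at most $KT/\delta$ in every run. Hence
$$\sum_t(g^*_t-g^{i_t}_t)\le2LM\sqrt T\log(KT/\delta).\tag{6}$$

*Step 3: The simulated reward is nearly collected.* Let
$$\nu_t=\|\Phi_t(x_t,u_t)(\theta^{i_t}-\theta_0)\|,\qquad\eta_t=\|x_t-z^{i_t}_t\|.$$
Within a run, $V_t\succeq V_{t_0}$ and $\det V_t\le2\det V_{t_0}$, so $V_t\preceq2V_{t_0}$. On $\mathcal E$ this gives $\nu_t\le\sqrt2(2\beta+1)w_t$. Lemma 2 and the Cauchy–Schwarz inequality yield $\sum_t\nu_t=\tilde O(\sqrt T)$.

If $i_{t+1}=i_t$, then (5) gives $\eta_{t+1}\le\alpha\eta_t+1/T+\nu_t$. Otherwise $\eta_{t+1}\le2L$. Thus
$$\sum_t\eta_t\le L\Big(2L(1+S)+1+\sum_t\nu_t\Big)=\tilde O(\sqrt T).$$
The second inequality in (5) gives
$$h_t(x_t,u_t,\theta_0)\ge g^{i_t}_t-L\eta_t-1/T-\nu_t.$$
Sum this over $t$ and combine it with (6), Lemma 5 and (1). ∎

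## 7. Lower Bounds

Throughout this section the reward noise is standard Gaussian. We begin with the statistical bound, which is standard for quadratic bandits (see, e.g., [24]).

**Proposition 2.** *For every $N$, every policy has $\mathbb ER_{N,T}=\Omega(\sqrt T)$ on some scalar instance that satisfies Assumptions 1–5 with $L$ independent of $T$.*

*Proof.* Take a constant state, $\mathcal U=\Theta=[-1,1]$, and $h=\theta u-u^2/2$. Let $\theta_0=\pm\Delta$ with $\Delta=T^{-1/4}$. Then $R_{N,T}=\frac12\sum_t(u_t-\theta_0)^2$.

If $\mathbb E_+R_{N,T}\le\sqrt T$, the KL divergence between the two laws is
$$2\Delta^2\,\mathbb E_+\sum_tu_t^2\le2\Delta^2\big(4\mathbb E_+R_{N,T}+2T\Delta^2\big)\le12.$$
Apply the Bretagnolle–Huber inequality to the event that at least half of the inputs are nonpositive. It gives $\mathbb E_+R_{N,T}+\mathbb E_-R_{N,T}\ge e^{-12}\sqrt T/8$. ∎

### 7.1. A Plan Whose Tail Is Never Executed

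Fix $m\ge1$, $0<\Delta\le1/(2m)$ and $\omega\in\{2\Delta,1\}$. Let $\mathcal C$ be either $[-1,1]^m$ or, with $m=1$, the interval $[0,1]$. For $v\in\mathbb R^m$, write $v^\sharp=v$ in the first case and $v^\sharp=v_+$ in the second.

The input is $u=(a,b,c)\in\mathbb R^m\times\mathbb R\times\mathbb R^m$, restricted to the polytope
$$\mathcal U=\{|a|_\infty\le\Delta,\ \ 0\le b\le1,\ \ c\in b\,\omega\,\mathcal C\}.$$
The state is the delay line
$$x_t=(a_{t-1},\,2^{-1}a_{t-2},\dots,2^{-N}a_{t-N-1},\,b_{t-1}),\qquad x_0=0.$$
Let $\mathcal X$ be the box of all such states, $\mathcal P_t(x)=\mathcal U^{N+1}$ and $\Theta=[-1,1]^p$. The expected reward is
$$h_t=-\tfrac12\|a_t\|^2-\tfrac12\|c_t-a_{t-N}\|^2+c_t^\top Z_t\theta+b_t-\tfrac12b_t^2-3b_{t-1}+G_t(a_{t-N-1}).\tag{7}$$

Here $Z_t\in[-1,1]^{m\times p}$. The function $G_t$ is 1-Lipschitz, with $G_t(0)=0$ and $|G_t|\le\Delta$. We require $v_t:=Z_t\theta_0$ to satisfy $|v_t|_\infty\le\Delta$. If $N=0$, we let $c\in\omega\mathcal C$ and delete $b$ from the input, the state and (7).

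Information about $\theta$ comes only through $c$, which requires $b>0$ when $N\ge1$. The penalty for $b$ arrives one step late. The oracle therefore plans $b=1$ in its last stage, but never applies it.

**Lemma 6.** *These instances satisfy Assumptions 1–4 with $L$ polynomial in $m$ and $p$. If $\omega=1$, they also satisfy Assumption 5. Every MPC call is a linear program or a strongly convex QP. The oracle applies $a_t=v^\sharp_{t+N}$, and its reward at time $t$ is at least $G_t(a_{t-N-1})-m\Delta^2$.*

*Proof.* The $G$-terms in $J_t$ depend only on the current state. The other terms form a quadratic in $U$. Its Hessian is $-I$, except for the block in $(a^0,c^N)$, whose eigenvalues are $-(3\pm\sqrt5)/2$. Thus $J_t$ is $\frac13$-strongly concave. This gives Assumption 3 and, since $\Phi_t$ is linear in $c$, the claim about MPC calls.

Let $N\ge1$. The maximization separates into three groups of variables.

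- For $k<N$, let $a'$ be the past input that multiplies $c^k$. The terms containing $(b^k,c^k)$ sum to at most $-2b^k+(c^k)^\top(a'+v_{t+k})\le-2b^k+2m\Delta b^k\le-b^k$. They vanish at zero, so $b^k=0$ and $c^k=0$.
- For $k\ge1$, the variable $a^k$ appears only in $-\frac12\|a^k\|^2$. So $a^k=0$.
- The remaining terms are
$$-\|a^0-\tfrac12c^N\|^2-\tfrac14\|c^N\|^2+v_{t+N}^\top c^N+b^N-\tfrac12(b^N)^2.$$
They are maximized by $b^N=1$, $c^N=2v^\sharp_{t+N}$ and $a^0=v^\sharp_{t+N}$. This choice is feasible because $\omega\ge2\Delta$.

Hence the oracle applies $(v^\sharp_{t+N},0,0)$, and the reward bound follows from (7). If $N=0$, only the third group is present, without $b$. The oracle then applies $(v_t^\sharp,2v_t^\sharp)$ and earns $\|v^\sharp_t\|^2+G_t(a_{t-1})$.

The oracle's input does not depend on $x$, and the delay line contracts by the factor $1/2$. So Assumption 4 holds with $\bar x_t=x_t^O$. Assumptions 1 and 2 are immediate.

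Finally, changing $\theta_0$ to $\theta$ adds a linear term $y^\top(c^0,\dots,c^N)$ to $J_t$. By strong concavity, the maximizer moves by at most $3\|y\|$. If $\omega=1$, every $(c^0,\dots,c^N)\in[0,1]^{m(N+1)}$ is feasible. Then $D_t(x,\theta)\ge\|y\|_1/2$, which gives Assumption 5. ∎

Define
$$\kappa=\begin{cases}5&\text{if }N\ge1,\ \omega=2\Delta,\\4&\text{if }N=0,\ \omega=2\Delta,\\3&\text{if }\omega=1,\end{cases}\qquad\qquad\iota=8m^2\Delta^\kappa T.$$
Let $B=\sum_tG_t(a_{t-N-1})$ along the learner's trajectory, and let $B^O$ be the same sum for the oracle. Let $\mathbb E_0$ denote expectation when the learner's rewards are generated with $\theta=0$. This process can be simulated without knowing $\theta_0$.

**Lemma 7.** *Every policy satisfies*
$$\mathbb E_{\theta_0}R_{N,T}\ge B^O-\mathbb E_0B_+-\Delta T\big(\tfrac12\sqrt\iota+3m\Delta\big)-3.$$

*Proof.* Let $I=\sum_t(v_t^\top c_t)^2$. We define an exploration cost $A\ge0$ for which
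$$\sum_th_t\le B-A+2m\Delta^2T+3,\qquad\text{and}\qquad A\le\Delta T\ \Longrightarrow\ I\le\iota.\tag{8}$$

If $N\ge1$, take $A=\sum_tb_t$. We have $|v_t^\top c_t|\le m\Delta\omega b_t\le b_t$, so $h_t\le2b_t-3b_{t-1}+G_t$. Summing gives the first claim. The second follows from $I\le m^2\Delta^2\omega^2A$.

If $N=0$, take $A=\frac18\sum_t\|c_t\|^2$. Then
$$h_t\le-\tfrac14\|c_t\|^2+v_t^\top c_t+G_t\le-\tfrac18\|c_t\|^2+2m\Delta^2+G_t.$$
For $\omega=2\Delta$ we always have $I\le4m^2\Delta^4T$. For $\omega=1$ we have $I\le8m\Delta^2A$. This proves (8).

Since $B\le\Delta T$, the quantity $B-A$ is negative when $A>\Delta T$. Therefore
$$B-A\le Y:=B_+\mathbf 1\{I\le\iota\}.$$

Stop the interaction just before the first reward for which the running sum defining $I$ exceeds $\iota$. The variable $Y\in[0,\Delta T]$ is a function of the stopped history. Under $\theta_0$ and under $0$, the transitions are identical and the reward means differ by $v_t^\top c_t$. By the chain rule, the KL divergence between the stopped histories is at most $\iota/2$.

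Pinsker's inequality now gives $\mathbb E_{\theta_0}Y\le\mathbb E_0B_++\Delta T\sqrt\iota/2$. Combine this with (8) and the oracle's reward bound in Lemma 6. ∎

### 7.2. Hardness for Efficient Policies

**Theorem 3.** *Fix $N\ge0$ and consider one of these cases:*

- *$N\ge1$, Assumptions 1–4, and $\kappa=5$;*
- *$N=0$, Assumptions 1–4, and $\kappa=4$;*
- *any $N$, Assumptions 1–5, and $\kappa=3$.*

*Restrict attention to instances with known linear dynamics and polytopic constraints whose $N$-step problem is a strongly convex QP. For every $\epsilon_0>0$, no efficient policy achieves*
$$\mathbb ER_{N,T}\le C\,T^{1-1/\kappa-\epsilon_0}\tag{9}$$

*(a) on all time-invariant instances, unless $\mathrm{NP}=\mathrm{RP}$;*

*(b) on all instances with jointly concave quadratic stage rewards, at most three inputs and at most $N+2$ states, if LPN is hard;*

*(c) on all time-invariant instances, if it accesses $h_t$ only through evaluations and MPC calls.*

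*Proof.* Each reduction has a size parameter $d$, dimensions $m,p\le d+1$, and a number $\gamma\in(0,1]$ with $1/\gamma$ polynomial in $d$. In each, we will check that
$$\mathbb EB^O\ge\gamma\Delta(T-N-1).\tag{10}$$

Let $T=d^{k}$ for a sufficiently large constant $k$. Choose $\Delta$ to be the largest power of two not exceeding $(\gamma^2/(128m^2T))^{1/\kappa}$. Then $\frac12\sqrt\iota\le\gamma/8$. For large $d$, we also have
$$3m\Delta\le\gamma/8,\qquad3\le\gamma\Delta T/8,\qquad N+1\le T/8.$$
Lemma 7 and (10) give $\mathbb ER_{N,T}\ge\gamma\Delta T/2-\mathbb E_0B_+$.

Now $\gamma\Delta T\ge T^{1-1/\kappa}/\mathrm{poly}(d)$, where the polynomial does not depend on $k$. For large $k$, the right side of (9) is thus at most $\gamma\Delta T/4$. Any policy satisfying (9) must have
$$\mathbb E_0B_+\ge\gamma\Delta T/4.\tag{11}$$

For (a) and (b), the interaction with $\theta=0$ can be simulated in polynomial time. MPC calls and projections are linear or convex quadratic programs, and the reward bits can be sampled with negligible statistical error.

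*(a)* Given a 3-CNF formula in $d$ variables, take $m=p=d$, $\mathcal C=[-1,1]^d$, $Z_t=I$ and $\gamma=1$. Identify the literals of variable $i$ with the functions $a\mapsto\pm a_i$, and set
$$G_t(a)=\min_{\text{clauses}}\ \max_{\text{literals }l\text{ of the clause}}\ (l(a))_+.$$
If $G_t(a)>0$, the signs of $a$ give a satisfying assignment.

If the formula has a satisfying assignment $\sigma\in\{\pm1\}^d$, take $\theta_0=\Delta\sigma$. The oracle applies $a_t=\Delta\sigma$, and $G_t(\Delta\sigma)=\Delta$. So (10) holds.

Since $B\le\Delta T$, inequality (11) gives $P_0(B>0)\ge1/4$. The simulation with $\theta=0$ therefore finds a satisfying assignment with constant probability. Its output can be verified, so $\mathrm{NP}=\mathrm{RP}$.

*(b)* Given samples $(z_t,y_t)$ for $0\le t<T+N$, take $m=1$, $\mathcal C=[0,1]$, $p=d+1$, and
$$Z_t=(z_t^\top,1),\qquad G_0=0,\qquad G_t(a)=y_{t-1}a\quad(t\ge1).$$
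The reward (7) is then a jointly concave quadratic.

Suppose the samples come from LPN with a secret $s$ of Hamming weight $j_0\ge2$. For an integer $j\ge1$, the second difference of $i\mapsto(i-j)_+$ is the indicator of $i=j-1$. Hence
$$\mathbb E\big[(-1)^{s^\top z}(s^\top z-j)_+\big]=2^{-j_0}\sum_{i}(-1)^i\binom{j_0}{i}(i-j)_+=2^{-j_0}(-1)^{j-1}\binom{j_0-2}{j-1}.$$

There are at most $j_0/2$ even indices in $\{0,\dots,j_0-2\}$, and their binomial coefficients sum to at least $2^{j_0-3}$. So some odd $j\le d$ makes this expectation at least $1/(4d)$.

Take $\theta_0=(\Delta/d)(s,-j)$, which ensures $|v_t|\le\Delta$. For $t\ge N+1$, the oracle receives $y_{t-1}(v_{t-1})_+$ from $G_t$. Averaging over the samples, (10) holds with $\gamma=(1-2\tau)/(4d^2)$.

Our distinguisher simulates the policy with $\theta=0$ and accepts with probability $B_+/(\Delta T)$. By (11), it accepts LPN samples with probability at least $\gamma/4$ whenever $j_0\ge2$.

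Suppose instead that the labels are independent and uniform. The label $y_{t-1}$ is not revealed before time $t-N$, which is after $a_{t-N-1}$ has been chosen. Thus $B$ is a martingale sum with increments bounded by $\Delta$, and $\mathbb E_0B_+\le\Delta\sqrt T$. The acceptance probability is at most $T^{-1/2}\le\gamma/8$.

The advantage is at least $\gamma/8-(d+1)2^{-d}$, which contradicts the hardness of LPN.

*(c)* Use the instance from (a) with $G_\sigma(a)=\min_i(\sigma_ia_i)_+$ and $\theta_0=\Delta\sigma$, where $\sigma\in\{\pm1\}^d$ is hidden. Maximizers in MPC calls do not depend on $\sigma$.

Under $\theta=0$, the interaction coincides with the one for $G\equiv0$ until an evaluation or a reward involves a point with $G_\sigma(a)>0$. Each point has this property for at most one $\sigma$. If the policy makes at most $Q$ evaluations, the average of $P_0(B>0)$ over $\sigma$ is at most $(Q+T)2^{-d}$. Since $Q$ and $T$ are polynomial in $d$, this contradicts (11) for large $d$. ∎

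**Remark 2.** The lower bounds do not require the learner to use MPC. In (a) the learner knows the whole model except $\theta_0$, so it may plan over any horizon. As usual in minimax bounds, the hard instance depends on $T$.

## 8. Conclusion

Under Assumptions 1–4, a finite-horizon oracle can be matched with regret $\tilde O(\sqrt T)$ without identifying the parameter. For $N\ge1$, efficient policies attain the exponent $4/5$, or $2/3$ with observability. They cannot do better in general under the stated complexity assumptions, even for convex quadratic MPC. Both exponents are attained by certainty-equivalent MPC that occasionally executes a whole informative plan. Our analysis does not cover process noise, nonlinear parameterizations, or weaker notions of oracle stability.
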